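\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{Global Optimality for Reinforcement Learning with Non-Convex Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement Learning (RL) with general utilities minimizes a function of the state-action occupancy measure. For a general non-convex function, existing policy gradient guarantees stop at stationary points. We show how to reach the global optimum of every smooth utility, and we determine what this costs. A Bellman equation over a short memory of sampled state-action pairs reduces the problem to ordinary RL. With $n$ state-action pairs, it gives an $\eps$-optimal policy in time $n^{O(\eps^{-2}\log^2(1/\eps)\log n)}$, with an exponent that does not depend on the horizon. The exponent is optimal up to the factor $\log^2(1/\eps)$. This holds for all algorithms under the Gap Exponential Time Hypothesis, and unconditionally for black-box reductions to ordinary RL. The extra cost is mainly computational, since the number of samples stays nearly linear in $n$. The same method solves the single-trajectory version of the problem, where it gives a polynomial-time approximation scheme for smooth convex utilities.
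\end{abstract}

\section{Introduction}
An agent in Reinforcement Learning (RL) is judged by how often it visits each state and takes each action. These frequencies form its occupancy measure. The usual discounted return is a linear function of that measure \cite{puterman}, and the Bellman equation rests on this linearity. Following Kumar, Wang, Levy and Mannor \cite{kumar}, we call this case Linear RL. We speak of Convex RL when the objective is convex in the occupancy measure, and of General RL when it is arbitrary.

Kumar et al.\ proved a policy gradient theorem for General RL, and expected the resulting method to be about as efficient as its linear counterpart. For convex utilities there is now a large theory of global optimality \cite{hazan,zhang,zahavy,barakat24,lin}. Variance penalties, interactions within a population, and learned scores of feature expectations are generally not convex. For such objectives, the general guarantees give only a small gradient \cite{barakat23,barakat24}. This leaves a basic question open: how much harder is General RL than Linear RL, if we want the best policy?

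We answer this question for smooth utilities. With $n$ state-action pairs and accuracy $\eps$, the cost is
\[
\exp\big(\Theta(\eps^{-2}\log^2 n)\big),
\]
up to a factor $\log^2(1/\eps)$ in the exponent. The algorithm plays about $\eps^{-2}\log n$ episodes, remembers one state-action pair from each, and minimizes the utility of the remembered sample by dynamic programming. So few pairs cannot estimate the occupancy measure, and the agent chooses its policies after seeing earlier pairs. The main step is to prove that, even so, the agent cannot fool a smooth utility.

\section{Background and Notations}
\textit{Notations}\quad We write $\Delta_\X$ for the distributions on $\X$, $\delta_x$ for a point mass, and $\osc(g)=\max g-\min g$. Note that $|\langle g,\mu-\mu'\rangle|\le\osc(g)$ for $\mu,\mu'\in\Delta_\X$. The empirical distribution of a sequence $h$ is $\hat\mu_h$.

Consider a Markov Decision Process (MDP) with finite state and action spaces $\mathcal S,\mathcal A$, kernel $P$, initial distribution $q$ and discount factor $\gamma<1$. Let $\X=\mathcal S\times\mathcal A$, $n=|\X|\ge2$ and $H=1/(1-\gamma)$. The normalized occupancy measure is
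\[
\mu^\pi(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi\big((s_t,a_t)=x\big).
\]
An \emph{episode} starts from $q$ and stops after each action with probability $1-\gamma$. Its last pair has law $\mu^\pi$.

Let $\Pi$ be a policy class whose set of occupancy measures is compact, and let $\K$ be the convex hull of that set. A point of $\K$ is realized by a \emph{mixture}, which draws one policy at the start and follows it. By default $\Pi$ contains all stationary policies. In that case each $\mu\in\K$ is also realized by the stationary policy $\pi(a|s)\propto\mu(s,a)$ \cite{puterman}. General RL asks for
\[
f^*=\min_{\mu\in\K}f(\mu).
\]
Throughout, $f:\Delta_\X\to[-1,1]$ is differentiable, and its gradient $R_\mu=\nabla f(\mu)$ satisfies
\begin{equation}\label{eq:smooth}
\|R_\mu\|_\infty\le1,\qquad \|R_\mu-R_{\mu'}\|_\infty\le\beta\|\mu-\mu'\|_1
\end{equation}
for some $\beta\ge1$. Up to scaling, this is the smoothness assumption used in Convex RL \cite{lin}. It implies
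\begin{equation}\label{eq:taylor}
|f(\mu')-f(\mu)-\langle R_\mu,\mu'-\mu\rangle|\le\tfrac\beta2\|\mu'-\mu\|_1^2 .
\end{equation}
It holds, with $\beta$ independent of $n$, for smooth functions of bounded feature expectations in any dimension. It also holds for all pairwise interactions $\sum_{x,x'}B(x,x')\mu(x)\mu(x')$ with bounded entries. In running times, we assume that $f$ can be evaluated in polynomial time and omit factors polynomial in the input length.

We use the coverability coefficient \cite{xie}
\[
C=\sum_{x}\max_{\mu\in\K}\mu(x)\in[1,n].
\]
By definition there is a distribution $\nu$ with $\mu\le C\nu$ for all $\mu\in\K$. Fix any $\ell\ge1+\log C$, for example $\ell=1+\log n$. For integers $K\ge\ell$, define
\[
e_K=76\,\beta\,\log_2(2K/\ell)\sqrt{\ell/K}.
\]
For $\eps\in(0,1)$, let $K_\eps$ be the least such $K$ with $e_K\le\eps/3$. Then
\begin{equation}\label{eq:K}
K_\eps=O\big(\beta^2\eps^{-2}\,\ell\,\log^2(2\beta/\eps)\big).
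\end{equation}

\section{Bellman Equation for General Utilities}
Suppose that the agent plays $K$ episodes and remembers the last pair $x_k$ of each. It may choose the policy for episode $k$ as a function of its memory $(x_1,\dots,x_{k-1})$. Let $\mu_k\in\K$ be the occupancy measure of that policy, so that $x_k\sim\mu_k$ given the memory. Put
\[
\hat\mu=\frac1K\sum_{k=1}^K\delta_{x_k},\qquad \bar\mu=\frac1K\sum_{k=1}^K\mu_k .
\]
The agent observes $\hat\mu$. The measure $\bar\mu\in\K$ belongs to the uniform mixture of the policies it played. The two can be almost mutually singular, but they have nearly the same utility.

\begin{lemma}\label{lem:main}
For every such adaptive choice of policies, $\E|f(\hat\mu)-f(\bar\mu)|\le e_K$. If $\mu_k=\mu$ for all $k$, then also $|\E f(\hat\mu)-f(\mu)|\le2\beta/K\le e_K$.
\end{lemma}

The proof is in Appendix~\ref{app:adaptive}. The lemma suggests minimizing $\E f(\hat\mu)$, which can be done by dynamic programming. For memories $h\in\X^k$, define
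\begin{equation}\label{eq:bellman}
V_K(h)=f(\hat\mu_h),\qquad V_k(h)=\min_{\pi\in\Pi}\big\langle\mu^\pi,V_{k+1}(h,\cdot)\big\rangle\quad(0\le k<K).
\end{equation}
Each minimization is a Linear RL problem in the original MDP, with cost $x\mapsto V_{k+1}(h,x)$. Let $\pi_h$ be a minimizer.

\begin{theorem}[Bellman Equation for General RL]\label{thm:bellman}
We have $|V_0-f^*|\le e_K$. If the agent plays $\pi_h$ at memory $h$, then
\[
\E f(\bar\mu)\le f^*+2e_K .
\]
Consequently, an $\eps$-optimal mixture can be found deterministically by solving at most $n^{K_\eps}$ Linear RL problems. For a known MDP and the default policy class, an $\eps$-optimal stationary policy can be found in time $n^{O(K_\eps)}$.
\end{theorem}
\begin{proof}
Let $\mu^*$ minimize $f$ on $\K$. By \eqref{eq:bellman}, $V_k(h)\le\langle\mu^*,V_{k+1}(h,\cdot)\rangle$. Iterating, $V_0$ is at most the expected utility of $K$ independent samples from $\mu^*$. By Lemma~\ref{lem:main}, $V_0\le f^*+e_K$.

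When the agent plays $\pi_h$, we have $\E f(\hat\mu)=V_0$. Since $\bar\mu\in\K$, the lemma gives
\[
f^*\le\E f(\bar\mu)\le V_0+e_K\le f^*+2e_K .
\]
There are at most $n^K$ memories of length less than $K$. To remove the randomness, compute $\bar\mu$ for each of the $n^K$ full memories and keep the best. In a known MDP, each Linear RL problem is a linear program.
\end{proof}

At the last stage, \eqref{eq:taylor} shows that $KV_K(h,\cdot)$ equals $R_{\hat\mu_h}$, up to an additive constant and an error $O(\beta/K)$. Thus the last stage uses the gradient reward of \cite{kumar}. Earlier stages replace it by a look-ahead value, which is what avoids local minima.

\section{Bellman Equation with Approximations}
We now allow the Linear RL problems to be solved from samples. A \emph{$(\zeta,\delta)$-solver} has query access to a cost $c:\X\to[-1,1]$. It returns $\pi\in\Pi$ and $v\in[-1,1]$ such that, with probability at least $1-\delta$,
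\begin{equation}\label{eq:solver}
\langle\mu^\pi,c\rangle-\zeta\le v\le\min_{\mu\in\K}\langle\mu,c\rangle+\zeta .
\end{equation}
Set $\hat V_K=V_K$, and let $(\hat\pi_h,\hat V_k(h))$ be the output of the solver on $\hat V_{k+1}(h,\cdot)$. Different levels $k$ use independent randomness. Calls within a level may share their randomness and data.

\begin{theorem}[Reduction to Linear RL]\label{thm:approx}
Let $K=K_\eps$, $\zeta=\eps/(12K)$ and $\delta=\eps e^{-K\ell}/(24K)$. If the agent plays $\hat\pi_h$ at memory $h$, then $\E f(\bar\mu)\le f^*+\eps$. If the solver reads at most $b\ge2$ entries of its cost, then $\min\{n^K,Kb^K\}$ calls suffice.
\end{theorem}
\begin{proof}
Call a memory $h$ bad if \eqref{eq:solver} fails at $h$. The cost at $h$ depends only on deeper levels, so each fixed $h$ is bad with probability at most $\delta$.

Condition on all the randomness of the solver. For any adaptive choice of measures in $\K$, the law of the first $k$ pairs is at most $C^k\nu^{\otimes k}$. After averaging over the solver, the probability that these pairs form a bad memory is therefore at most $C^k\delta$. At a bad memory, each inequality in \eqref{eq:solver} fails by at most $2$.

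Sum the right inequality of \eqref{eq:solver} along independent samples from $\mu^*$, and the left one along the agent's episodes. With Lemma~\ref{lem:main}, this gives
\[
\E\hat V_0\le f^*+e_K+K\zeta+2KC^K\delta,\qquad
\E f(\hat\mu)\le\E\hat V_0+K\zeta+2KC^K\delta .
\]
Now apply Lemma~\ref{lem:main} conditionally on the solver's randomness. We obtain
\[
\E f(\bar\mu)\le f^*+2e_K+2K\zeta+4KC^K\delta\le f^*+\eps .
\]
Values are computed on demand and stored. Each of the $K$ episodes starts a recursion of depth at most $K$ and branching at most $b$, which gives the count.
\end{proof}

\textit{Samples.}\quad Take the default class, with $q$ known and a generative model for $P$. Planning in an empirical model is a $(\zeta,\delta)$-solver when the model is built from $\mathrm{poly}(H,1/\zeta)\log(n/\delta)$ transitions per pair \cite{azar}. One such model serves a whole level. Hence General RL needs only
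\[
n\cdot\mathrm{poly}(H,\beta,1/\eps,\log n)
\]
transitions. For fixed $H,\beta,\eps$, this is within polylogarithmic factors of Linear RL.

\textit{Large state spaces.}\quad The bound $Kb^K$ involves the state space only through $b$ and $\log C$. For example, suppose that $P$ has rank $d$. A barycentric spanner consists of $d$ rows whose sum dominates every row, so $C\le d|\mathcal A|$. Any solver that runs in time polynomial in $d,|\mathcal A|,H,1/\zeta$ and $\log(1/\delta)$ then gives, for fixed $\beta$ and $\eps$, a quasi-polynomial algorithm for General RL, whatever the number of states.

\section{Policy Gradient with Memory}
Memory also makes policy gradient globally convergent. Take the default class, and view the $K$ episodes as one process with states $z=(h,s)$ and terminal cost $f(\hat\mu)$. For a policy $\pi(a|z)$, let $J(\pi)$ be the expected terminal cost. Let $Q^\pi(z,a)\in[-1,1]$ be the same quantity when the process starts from $(z,a)$. From the uniform policy $\pi_1$, run softmax natural policy gradient,
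\[
\pi_{t+1}(a|z)\propto\pi_t(a|z)\exp\big(-\eta Q^{\pi_t}(z,a)\big),\qquad \eta=\sqrt{2\log|\mathcal A|/T}.
\]

\begin{theorem}[Global Convergence of Policy Gradient]\label{thm:pg}
Draw $t$ uniformly from $\{1,\dots,T\}$ and play $K$ episodes with $\pi_t$. Then
\[
\E f(\bar\mu)\le f^*+2e_K+KH\sqrt{2\log|\mathcal A|/T}.
\]
\end{theorem}
\begin{proof}
We use the regret argument of \cite{evendar,agarwal}. Let $\pi^*$ be the policy defined by \eqref{eq:bellman}, and let $N(z)$ be its expected number of visits to $z$. Then $J(\pi^*)=V_0$ and $\sum_zN(z)=KH$. The performance difference identity reads
\[
J(\pi_t)-V_0=\sum_zN(z)\big\langle\pi_t(\cdot|z)-\pi^*(\cdot|z),Q^{\pi_t}(z,\cdot)\big\rangle .
\]
At each $z$, the regret of exponential weights is at most $\sqrt{2T\log|\mathcal A|}$. Average over $t$, use $V_0\le f^*+e_K$, and apply Lemma~\ref{lem:main}.
\end{proof}

The number of iterations is polynomial in $H,\beta,1/\eps$ and $\log n$. The quasi-polynomial cost lies in the number of parameters.

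\section{Utility of a Single Trajectory}
Mutti et al.\ \cite{mutti22,mutti23} observed that an agent is often judged on one trajectory $\tau$. The objective is then
\[
J_1(\pi)=\E^\pi f(\mu_\tau),\qquad \mu_\tau=(1-\gamma)\sum_{t\ge0}\gamma^t\delta_{(s_t,a_t)} .
\]
Let $J_1^*$ be its infimum over all history-dependent policies. Exact optimization is NP-hard, even for convex $f$ \cite{mutti23,santos}.

Give the agent $K$ clocks. After each action, every running clock rings independently with probability $1-\gamma$. A clock that rings appends the current pair to the memory $h$ and stops. Set $W(h,s)=f(\hat\mu_h)$ when $|h|=K$. When $k=K-|h|\ge1$ clocks are running, set
\begin{equation}\label{eq:single}
W(h,s)=\min_a\sum_{j=0}^k\binom kj(1-\gamma)^j\gamma^{k-j}\sum_{s'}P(s'|s,a)\,W\big(h\oplus(s,a)^j,s'\big),
\end{equation}
where $h\oplus x^j$ appends $j$ copies of $x$. Given the values at longer memories, this is a Linear RL problem with discount factor $\gamma^k$. Let $\hat\pi$ act greedily for \eqref{eq:single}, and arbitrarily once the memory is full.

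In this section $\ell=1+\log n$. Call $f$ \emph{globally convex} if it extends to a convex function on $\mathbb R^\X$ that satisfies the second inequality in \eqref{eq:smooth}. Squared feature matching, as used in apprenticeship learning, is an example.

\begin{lemma}\label{lem:single}
Let $\hat\mu$ be the empirical distribution of the full memory. For every policy, including those that observe past rings,
\[
|\E f(\hat\mu)-\E f(\mu_\tau)|\le e_K .
\]
If $f$ is globally convex, the left side is at most $5\sqrt{\beta/K}$ for every $K\ge1$.
\end{lemma}

The proof is in Appendix~\ref{app:single}.

\begin{theorem}[Single-Trajectory General RL]\label{thm:single}
The policy $\hat\pi$ can be computed in time $n^{O(K)}$. It satisfies $J_1(\hat\pi)\le J_1^*+\eps$ for $K=K_\eps$. If $f$ is globally convex, then $K=\lceil100\beta/\eps^2\rceil$ suffices.
\end{theorem}
\begin{proof}
Backward induction on $|h|$ solves \eqref{eq:single} with at most $n^K$ linear programs. The policy $\hat\pi$ minimizes $\E f(\hat\mu)$ over all policies, including those that ignore the clocks. Apply Lemma~\ref{lem:single} to $\hat\pi$ and to any competitor.
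\end{proof}

In the convex case, the agent thus needs to remember only $O(\beta/\eps^2)$ of its past steps. This number does not depend on the horizon, the state space or the feature dimension.

\section{Lower Bounds}
For $\beta=1$, Theorem~\ref{thm:bellman} costs $\exp\big(O(\eps^{-2}\log^2(2/\eps)\log^2n)\big)$. We show in two ways that only the factor $\log^2(2/\eps)$ could be removed. Both proofs are in Appendix~\ref{app:lower}.

We use the Gap Exponential Time Hypothesis (Gap-ETH) \cite{dinur,manurangsi}, in the form given by the standard linear-size reduction to bounded occurrence \cite{feige}. Consider formulas on $m$ variables in which each clause has three distinct variables and each variable lies in five clauses. The hypothesis says that, for some $\delta_0>0$, no algorithm running in time $O(2^{\delta_0m})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\delta_0m$ clauses.

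\begin{theorem}[Time Lower Bound]\label{thm:eth}
Assume Gap-ETH. There are $c,\eps_0>0$ such that, for each fixed $\eps\le\eps_0$, no algorithm approximates $f^*$ within $\eps$ in time $O(n^{c\eps^{-2}\log n})$. This holds for a known MDP, the default policy class, and an explicit quadratic $f$ with $\beta=1$. The same is true for $J_1^*$.
\end{theorem}

A \emph{black-box reduction} knows $f$ but not $\Pi$. It submits cost vectors, and for each it receives an optimal policy in $\Pi$ together with its exact occupancy measure. It outputs a mixture of the policies received. Its computation is unrestricted. Frank--Wolfe \cite{hazan} and Theorem~\ref{thm:bellman} are such reductions.

\begin{theorem}[Unconditional Lower Bound]\label{thm:oracle}
There is $c>0$ with the following property. For all large $n$ and all $\eps\in[n^{-1/100},1/10]$, there are an MDP with $n$ pairs and a quadratic $f$ with $\beta=1$ for which any randomized black-box reduction that is $\eps$-optimal with probability at least $1/2$ for every $\Pi$ needs $\exp(c\eps^{-2}\log^2n)$ calls.
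\end{theorem}

\section{Algorithm}
Algorithm~\ref{alg} is the procedure of Theorem~\ref{thm:approx}. It estimates no occupancy measure and uses no gradient of $f$. It evaluates $f$ only at distributions with at most $K$ atoms.

\begin{algorithm}[h]
\caption{Dynamic programming for RL with general utilities}\label{alg}
\begin{algorithmic}
\State Choose $K,\zeta,\delta$ as in Theorem~\ref{thm:approx}. Store and reuse the results of \textsc{Value}.
\Function{Value}{$h$}
  \If{$|h|=K$} \Return $f(\hat\mu_h)$ \EndIf
  \State Run the Linear RL solver on the cost $x\mapsto\textsc{Value}(h\oplus x)$ to get $(\hat\pi_h,v)$.
  \State \Return $v$
\EndFunction
\State Let $h$ be empty.
\For{$k=1,\dots,K$}
  \State Call $\textsc{Value}(h)$ and set $\pi_k=\hat\pi_h$.
  \State Play a fresh episode with $\pi_k$ and append its last pair to $h$.
\EndFor
\State \Return the uniform mixture of $\pi_1,\dots,\pi_K$.
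\end{algorithmic}
\end{algorithm}

\section{Discussion}
Hazan et al.\ \cite{hazan} and Zahavy et al.\ \cite{zahavy} reduced Convex RL to polynomially many Linear RL problems. Zhang et al.\ \cite{zhang} and Barakat et al.\ \cite{barakat23,barakat24} proved global guarantees for policy gradient under convexity, and the latter works prove stationarity without it. Lin et al.\ \cite{lin} recently treated the convex case with exploration and linear function approximation. For a single trajectory, the planning methods of \cite{mutti23,santos} work on an extended MDP whose size is exponential in the horizon, and that of \cite{peng} is exponential in the number of features. To our knowledge, no quasi-polynomial global guarantee was known for all smooth utilities in either formulation.

Our methods have precedents outside RL. Enumerating small samples is the idea behind approximation schemes for dense problems \cite{akk} and for Nash equilibria \cite{lmm}, and Mathieu and Schudy \cite{ms} analyze a sequential version with martingales. Free games are a bilinear special case of our problem. For them, Aaronson, Impagliazzo and Moshkovitz \cite{aim} gave an $n^{O(\eps^{-2}\log n)}$ algorithm and an $n^{\tilde\Omega(\eps^{-1}\log n)}$ lower bound under ETH; see also \cite{bh}. The instance in Theorem~\ref{thm:eth} is a free game, built on their birthday argument and on block partitions as in \cite{bpr}. We prove the bound in full, but claim no priority for the hardness of free games as such. The convex part of Lemma~\ref{lem:single} uses the duality argument of \cite{kst}. The main new ingredient is Lemma~\ref{lem:main}, which shows that every smooth utility obeys nearly the same adaptive sampling bound as a bilinear one.

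The results have limits. The exponents are too large for direct use, and the lower bounds show that this is unavoidable in the worst case. Shannon entropy does not satisfy \eqref{eq:smooth} with $\beta$ independent of $n$, so single-trajectory entropy maximization is not settled here. We also leave open the factor $\log^2(1/\eps)$, and the best exponent in the convex case of Theorem~\ref{thm:single}.

\begin{thebibliography}{99}\small
\bibitem{aim} S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC, 2014.
\bibitem{agarwal} A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. JMLR, 2021.
\bibitem{akk} S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. STOC, 1995.
\bibitem{azar} M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.
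\bibitem{bpr} Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? ITCS, 2016.
\bibitem{barakat24} A. Barakat et al. On the global optimality of policy gradient methods in general utility reinforcement learning. arXiv:2410.04108.
\bibitem{barakat23} A. Barakat, I. Fatkhullin, N. He. Reinforcement learning with general utilities: Simpler variance reduction and large state-action space. ICML, 2023.
\bibitem{bh} F. Brand\~ao, A. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC, 2013.
\bibitem{cgs} L. Chen, L. Goldstein, Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem{dinur} I. Dinur. Mildly exponential reduction from gap-3SAT to polynomial-gap label-cover. ECCC, 2016.
\bibitem{evendar} E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Mathematics of Operations Research, 2009.
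\bibitem{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. JACM, 1998.
\bibitem{hazan} E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.
\bibitem{kst} S. Kakade, K. Sridharan, A. Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. NeurIPS, 2008.
\bibitem{kumar} N. Kumar, K. Wang, K. Levy, S. Mannor. Policy gradient for reinforcement learning with general utilities. arXiv:2210.00991.
\bibitem{lin} M. Q. Lin, A. Magd, S. Vaswani. Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678.
\bibitem{lmm} R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC, 2003.
\bibitem{manurangsi} P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.
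\bibitem{ms} C. Mathieu, W. Schudy. Yet another algorithm for dense max cut: Go greedy. SODA, 2008.
\bibitem{mutti22} M. Mutti, R. De Santi, P. De Bartolomeis, M. Restelli. Challenging common assumptions in convex reinforcement learning. NeurIPS, 2022.
\bibitem{mutti23} M. Mutti, R. De Santi, P. De Bartolomeis, M. Restelli. Convex reinforcement learning in finite trials. JMLR, 2023.
\bibitem{peng} N. Peng, M. Tian, B. Fain. Multi-objective reinforcement learning with nonlinear preferences: Provable approximation for maximizing expected scalarized return. AAMAS, 2025.
\bibitem{puterman} M. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{santos} P. Santos, A. Sardinha, F. Melo. Solving general-utility Markov decision processes in the single-trial regime with online planning. Preprint, 2025.
\bibitem{xie} T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
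\bibitem{zahavy} T. Zahavy, B. O'Donoghue, G. Desjardins, S. Singh. Reward is enough for convex MDPs. NeurIPS, 2021.
\bibitem{zhang} J. Zhang, A. Koppel, A. Bedi, C. Szepesv\'ari, M. Wang. Variational policy gradient method for reinforcement learning with general utilities. NeurIPS, 2020.
\end{thebibliography}

\appendix
\section{Adaptive Sampling}\label{app:adaptive}
We first bound the bias of $f$ and of its gradient under independent sampling.

\begin{lemma}\label{lem:bias}
Let $\hat\rho$ be the empirical distribution of $m$ independent points of $\X$, not necessarily identically distributed, and let $\rho=\E\hat\rho$. Then
\[
|\E f(\hat\rho)-f(\rho)|\le2\beta/m,\qquad \osc(\E R_{\hat\rho}-R_\rho)\le12\beta/\sqrt m .
\]
\end{lemma}
\begin{proof}
Let $Y_i$ have law $p_i$. Pass from $\rho$ to $\hat\rho$ by replacing $p_i/m$ with $\delta_{Y_i}/m$, one index at a time. Each increment has conditional mean zero and $\ell_1$ norm at most $2/m$. By \eqref{eq:taylor}, it changes the expectation of $f$ by at most $2\beta/m^2$. This proves the first bound.

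For $t\in(0,1]$ and $x\in\X$, the same argument applies to $f_x(\mu)=f((1-t)\mu+t\delta_x)$. Moreover, \eqref{eq:taylor} gives, for all $\mu,x,x'$,
\[
\big|f_x(\mu)-f_{x'}(\mu)-t\big(R_\mu(x)-R_\mu(x')\big)\big|\le4\beta t^2 .
\]
Apply this at $\hat\rho$ and at $\rho$, take expectations and subtract. We get
\[
t\osc(\E R_{\hat\rho}-R_\rho)\le4\beta/m+8\beta t^2 .
\]
Take $t=1/\sqrt m$.
\end{proof}

Next we split the gradient into scales. The piece at scale $m$ depends on $2m$ points and has size $O(\beta/\sqrt m)$. These two effects cancel in a concentration bound.

\begin{lemma}\label{lem:chain}
Let $\mu,\mu'$ be random elements of $\Delta_\X$. Put $D=\mu-\mu'$ and $\mu^u=u\mu+(1-u)\mu'$. Suppose that for every $u\in[0,1]$, every integer $1\le r\le K/\ell$, and every deterministic family $(g_y)_{y\in\X^r}$ with $\osc(g_y)\le\omega$,
\begin{equation}\label{eq:test}
\E|\langle g_Y,D\rangle|\le4\omega\sqrt{r\ell/K},
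\end{equation}
where $Y\sim(\mu^u)^{\otimes r}$ given $(\mu,\mu')$. Then $\E|f(\mu)-f(\mu')|\le e_K$.
\end{lemma}
\begin{proof}
Define $G_m(\rho)=\E_{Y\sim\rho^{\otimes m}}R_{\hat\mu_Y}$ and $L=\lfloor\log_2(K/\ell)\rfloor$. Then
\begin{equation}\label{eq:scales}
R_\rho=G_1(\rho)+\sum_{j=0}^{L-1}\big(G_{2^{j+1}}(\rho)-G_{2^j}(\rho)\big)+\big(R_\rho-G_{2^L}(\rho)\big).
\end{equation}
Set $\rho=\mu^u$. We bound the expected absolute inner product of each term with $D$.

The first term is an average of the functions $R_{\delta_y}$, which have oscillation at most $2$. By \eqref{eq:test} and Jensen's inequality, it contributes at most $8\sqrt{\ell/K}$.

For a middle term, let $m=2^j$ and fix $y\in\X^{2m}$. Choose one point from each pair $(y_{2i-1},y_{2i})$, independently and uniformly. Let $\hat\rho_y$ be the empirical distribution of the chosen points, so that $\E\hat\rho_y=\hat\mu_y$. By Lemma~\ref{lem:bias}, the function
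\[
g_y=R_{\hat\mu_y}-\E R_{\hat\rho_y}
\]
has oscillation at most $12\beta/\sqrt m$ for every $y$. If $Y\sim\rho^{\otimes2m}$, the chosen points have law $\rho^{\otimes m}$. Hence $\E g_Y=G_{2m}(\rho)-G_m(\rho)$. By \eqref{eq:test} with $r=2m$, this term contributes at most $48\sqrt2\,\beta\sqrt{\ell/K}\le68\beta\sqrt{\ell/K}$.

By Lemma~\ref{lem:bias}, the last term has oscillation at most $12\beta2^{-L/2}\le17\beta\sqrt{\ell/K}$.

Summing, $\E|\langle R_{\mu^u},D\rangle|\le\big(8+68\beta(L+1)\big)\sqrt{\ell/K}\le e_K$. Finally, $f(\mu)-f(\mu')=\int_0^1\langle R_{\mu^u},D\rangle\,du$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The second claim is part of Lemma~\ref{lem:bias}. For the first, we verify \eqref{eq:test} for $(\hat\mu,\bar\mu)$.

Generate each $Y_i$ as follows. Choose a uniform index $k_i\le K$. With probability $u$, \emph{copy} $Y_i=x_{k_i}$. Otherwise draw a \emph{fresh} $Y_i\sim\mu_{k_i}$. The indices and the decisions to copy are independent of the episodes, and we condition on them.

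Let $I$ be the set of copied indices. Let $z$ list the values $(x_k)_{k\in I}$ and the fresh draws. It has $r'\le r$ coordinates and determines $Y$. The joint probability of $x_1,\dots,x_K$ and the fresh draws is
\[
\prod_{k=1}^K\mu_k(x_k)\prod_{i\text{ fresh}}\mu_{k_i}(Y_i)\;\le\;C^r\,\nu^{\otimes r'}(z)\prod_{k\notin I}\mu_k(x_k),
\]
where each $\mu_k$ is evaluated at the memory $(x_1,\dots,x_{k-1})$.

For fixed $z$, the last product is a probability law. It describes the process in which the pairs $x_k$, $k\in I$, are forced to take their values in $z$. Under this law $g=g_Y$ is fixed, and
\[
Z=\frac1K\sum_{k\notin I}\big(g(x_k)-\langle g,\mu_k\rangle\big)
\]
is a sum of martingale differences, each with conditional range at most $\omega/K$. Apply Hoeffding's lemma and sum over $z$. Under the original law, this gives
\[
\E e^{\lambda|Z|}\le2C^re^{\lambda^2\omega^2/(8K)}\qquad(\lambda>0).
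\]
Since $\log(2C^r)\le r\ell$, Jensen's inequality and the best choice of $\lambda$ give $\E|Z|\le\omega\sqrt{r\ell/(2K)}$. The indices in $I$ add at most $r\omega/K\le\omega\sqrt{r\ell/K}$ to $|\langle g_Y,\hat\mu-\bar\mu\rangle|$. This proves \eqref{eq:test}.
\end{proof}

\section{Single Trajectory}\label{app:single}
\begin{proof}[Proof of Lemma~\ref{lem:single}]
Let $p=1-\gamma$ and $x_t=(s_t,a_t)$. Let $N_t$ be the number of clocks running at step $t$, and $\xi_t$ the number that ring. Then $\hat\mu-\mu_\tau=M+U$, where
\[
M=\frac1K\sum_t(\xi_t-pN_t)\delta_{x_t},\qquad U=\sum_tp\Big(\frac{N_t}K-\gamma^t\Big)\delta_{x_t}.
\]
Since $N_t\sim\mathrm{Bin}(K,\gamma^t)$, we have $\E\|U\|_1\le p\sum_t\sqrt{\gamma^t/K}\le2/\sqrt K$.

Reveal the coin tosses of the running clocks one at a time. Then $M$ is a sum of martingale increments $(\xi-p)\delta_x/K$, where $\xi$ is Bernoulli($p$) and $x$ is known before the toss. The total number $N$ of tosses is a sum of $K$ independent geometric variables. Thus $\E N=K/p$, and for $0\le\theta<1$,
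\[
\E e^{\theta pN}=\Big(\frac p{e^{-\theta p}-1+p}\Big)^K\le(1-\theta)^{-K}.
\]

\emph{General $f$.} Fix $g$ with $\|g\|_\infty\le1$, and let $|\lambda|\le1/4$. We have $\E e^{a(\xi-p)}\le e^{pa^2}$ for $|a|\le1$. The resulting exponential supermartingale gives $\E\exp(2\lambda K\langle g,M\rangle-4\lambda^2pN)\le1$. By Cauchy--Schwarz,
\[
\E e^{\lambda K\langle g,M\rangle}\le(1-4\lambda^2)^{-K/2}\le e^{4\lambda^2K}.
\]
For $n^r$ such functions with $r\le K/\ell$, take $\lambda=\frac14\sqrt{r\ell/K}$. This gives
\[
\E\max_y|\langle g_y,M\rangle|\le\frac{\log(2n^r)+4\lambda^2K}{\lambda K}\le5\sqrt{r\ell/K}.
\]
A function with oscillation at most $\omega$ can be shifted to have sup norm at most $\omega/2$. The shift does not change its inner product with $\hat\mu-\mu_\tau$. Adding the bound on $U$, we see that \eqref{eq:test} holds for $(\hat\mu,\mu_\tau)$. Lemma~\ref{lem:chain} applies.

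\emph{Globally convex $f$.} Fix $\rho\in\Delta_\X$ and $\lambda>0$. For every $\mu\in\Delta_\X$, convexity gives
\[
f(\rho+\lambda M)\ge f(\mu)+\langle R_\mu,\rho-\mu\rangle+\lambda\langle R_\mu,M\rangle\ge f(\rho)-4+\lambda\langle R_\mu,M\rangle .
\]
Applying \eqref{eq:taylor} to each increment of $M$ gives
\[
\E f(\rho+\lambda M)\le f(\rho)+\frac{\beta\lambda^2}2\cdot\frac{p\,\E N}{K^2}=f(\rho)+\frac{\beta\lambda^2}{2K}.
\]
The passage to the limit is valid because the martingale converges in $L^2$ and $f$ grows at most quadratically. Choosing $\lambda=\sqrt{8K/\beta}$, we obtain $\E\sup_\mu\langle R_\mu,M\rangle\le\sqrt{8\beta/K}$. The same holds for $-M$. By the mean value theorem,
\[
|\E f(\hat\mu)-\E f(\mu_\tau)|\le\sqrt{8\beta/K}+2/\sqrt K\le5\sqrt{\beta/K}.\qedhere
\]
\end{proof}

\section{Hard Instances}\label{app:lower}
In both constructions, $\X$ is split into a left and a right part, and
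\begin{equation}\label{eq:bilinear}
f(\mu)=-\sum_{x\text{ left}}\ \sum_{x'\text{ right}}B(x,x')\mu(x)\mu(x'),\qquad|B(x,x')|\le1 .
\end{equation}
This function satisfies \eqref{eq:smooth} with $\beta=1$.

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Fix a small $\eps$ and put $t=\lfloor(\delta_0/(4000\eps))^2\rfloor$. Take a formula on $m$ variables, with $m$ large, and put $a=\lceil\sqrt{m/t}\rceil$.

\emph{Partitions.} Split the clauses into $p\le2m/a$ \emph{blocks} of at most $a$ clauses. We may assume that each block is satisfiable, since this can be checked directly. A variable shares a block with fewer than $15a$ others. So we can color the variables with $15a$ colors such that the variables of each block have distinct colors.

Cut each color class into ordered \emph{groups} of exactly $t$ variables, discarding the remainder. At most $15at=o(m)$ variables are discarded, and there are $g\le m/t$ groups. Collect groups of the same color into \emph{bundles} of at most $a$ groups. This can be done with $p'\le m/(ta)+15a\le16a$ bundles. A block and a bundle share at most one variable.

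\emph{The MDP.} The left states are the blocks. An action at a block is a satisfying $\pm1$ assignment $u$ of its variables. The right states are the pairs of a bundle and a vector $\sigma\in\{\pm1\}^t$. An action there gives a sign $w_G$ to each group $G$ of the bundle. Duplicate actions so that every state has $2^{3a}$ of them. The distribution $q$ gives mass $1/2$ to each side and is uniform within each side. After every action, the next state is drawn from $q$. For large $m$, we have $\log n\le3a$, and so $\log^2n\le10m/t$.

Suppose that a block and a bundle share the variable $v$. If $v$ is the $i$th member of group $G$ and lies in $j$ clauses of the block, set the entry of $B$ to $(j/5)\,u_v\sigma_iw_G$. If they share no variable, set it to zero.

Fix a stationary policy on the left. Let $z_v\in[-1,1]$ be the average, over the five clauses containing $v$, of the expected value of $u_v$ at the block of that clause. The best policy on the right takes $w_G=\operatorname{sign}\langle\sigma,z_G\rangle$, and gives
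\[
f=-\frac{\Phi(z)}{4pp'},\qquad\Phi(z)=\sum_G\E_\sigma|\langle\sigma,z_G\rangle| .
\]
A sum of independent centered variables $\xi_i$ of total variance one is within Wasserstein distance $3\sum_i\E|\xi_i|^3$ of a standard Gaussian \cite{cgs}. With $\kappa=\sqrt{2/\pi}$, it follows that
\[
\big|\E_\sigma|\langle\sigma,z_G\rangle|-\kappa\|z_G\|_2\big|\le3 .
\]

\emph{The gap.} If the formula is satisfiable, we can take all $z_v=\pm1$. Then $\Phi\ge g(\kappa\sqrt t-3)$.

Suppose instead that every assignment violates at least $\delta_0m$ clauses, and consider the assignment $\operatorname{sign}(z)$. On each clause that it violates, every action of the block disagrees with it in some variable. Also, $1-|z_v|$ equals $2/5$ times the sum of the probabilities of disagreement at $v$, over the clauses containing $v$. Hence $\sum_v(1-|z_v|)\ge2\delta_0m/5$. For large $m$, the retained variables therefore satisfy $\sum_G(t-\|z_G\|_2^2)\ge\delta_0m/3$. Using $\sqrt{t-y}\le\sqrt t-y/(2\sqrt t)$, we get
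\[
\Phi(z)\le g(\kappa\sqrt t+3)-\frac{\kappa\delta_0m}{6\sqrt t}.
\]
For $\eps_0$ small enough we have $\sqrt t\ge200/\delta_0$, and the two bounds on $\Phi$ differ by at least $\delta_0m/(10\sqrt t)$. Since $4pp'\le128m$, the corresponding bounds on $f^*$ differ by at least $\delta_0/(1280\sqrt t)>3\eps$.

An $\eps$-approximation of $f^*$ therefore distinguishes the two cases. The instance is built in time $2^{O(\sqrt m)}$, and
\[
n^{c\eps^{-2}\log n}\le\exp\big(10cm/(t\eps^2)\big)=\exp\big(O(cm/\delta_0^2)\big).
\]
For small $c$ depending only on $\delta_0$, this contradicts Gap-ETH.

\emph{Single trajectory.} Use the same instance with $\gamma=1-1/n$. Under any policy, the conditional law $\rho_k$ of the pair at step $k$, given the earlier pairs, lies in $\K$. So does $\bar\rho=\sum_k(1-\gamma)\gamma^k\rho_k$. By \eqref{eq:bilinear}, $|f(\mu_\tau)-f(\bar\rho)|$ is at most the largest absolute inner product of $\mu_\tau-\bar\rho$ with a row or column of $B$. By the Azuma--Hoeffding inequality, its expectation is $O(\sqrt{(\log n)/n})$. For a stationary policy, $\bar\rho=\mu^\pi$. Hence $|J_1^*-f^*|=o(1)$, and the same reduction applies.
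\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Use one state and $n$ actions, so that a policy is its own occupancy measure. Let there be $r=\lfloor n^{1/4}\rfloor$ left actions and $N=n-r$ right actions. Put $\alpha=10\eps\le1$ and $k=\lfloor(\log n)/(4\alpha^2)\rfloor$.

\emph{Many matched pairs.} A random $k$-subset of $[r]$ meets a fixed one in more than $k/2$ points with probability at most $(4k/r)^{k/2}$. For large $n$, this is at most $n^{-k/10}$. A greedy choice thus gives at least $n^{k/10}$ subsets of size $k$ whose pairwise intersections have size at most $k/2$.

Let $B$ have independent uniform $\pm1$ entries. For each chosen subset $I$ and each column $j$, put $w_I(j)=\prod_{i\in I}(1+\alpha B_{ij})\ge0$. Then
\[
\E w_I(j)=1,\qquad\E[w_I(j)B_{ij}]=\alpha\mathbf 1(i\in I),\qquad\E w_I(j)^2=(1+\alpha^2)^k\le n^{1/4}.
\]
Call $I$ good if the averages over $j$ of $w_I(j)$, and of $w_I(j)B_{ij}$ for every row $i$, are within $\alpha/100$ of their means. By Chebyshev's inequality, $I$ fails to be good with probability $O(rn^{1/4}/(N\alpha^2))=o(1)$. Fix a matrix $B$ with $M\ge n^{k/10}/2$ good sets.

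For good $I$, let $x_I$ be the uniform policy on the left actions in $I$, and let $y_I\propto w_I$ be a policy on the right actions. Each $(By_I)_i$ is within $\alpha/40$ of $\alpha\mathbf 1(i\in I)$. Therefore
\begin{equation}\label{eq:pairs}
x_I^\top By_I\ge\tfrac{39}{40}\alpha,\qquad x_{I'}^\top By_I\le\tfrac{21}{40}\alpha\quad(I'\ne I).
\end{equation}

\emph{Hiding one pair.} Put $M'=\lfloor(M-1)/2\rfloor$. Choose, uniformly at random, disjoint families $\mathcal U_0,\mathcal V_0$ of $M'$ good sets each, and one further good set $I^*$. Let $\mathcal U=\mathcal U_0\cup\{I^*\}$ and $\mathcal V=\mathcal V_0\cup\{I^*\}$. The policy class is
\[
\Pi(\mathcal U,\mathcal V)=\{x_I:I\in\mathcal U\}\cup\{y_I:I\in\mathcal V\}.
\]
The solver breaks ties by a fixed order on all $2M$ policies. By \eqref{eq:pairs}, the equal mixture of $x_{I^*}$ and $y_{I^*}$ has $f\le-39\alpha/160$. Every mixture from $\Pi(\mathcal U_0,\mathcal V_0)$ has $f\ge-21\alpha/160$. The difference exceeds $\eps$.

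Fix the coins of a reduction that makes at most $b$ calls. Given $(\mathcal U,\mathcal V_0)$, the set $I^*$ is uniform in $\mathcal U$. So the run on $\Pi(\mathcal U,\mathcal V_0)$ receives $x_{I^*}$ with probability at most $b/(M'+1)$. The same bound holds for $y_{I^*}$ in the run on $\Pi(\mathcal U_0,\mathcal V)$.

If neither event occurs, induction over the calls shows that both runs coincide with the run on $\Pi(\mathcal U_0,\mathcal V_0)$. Each answer in that run is then preferred to both hidden policies, so the run on $\Pi(\mathcal U,\mathcal V)$ is also the same. Its output is not $\eps$-optimal. Success with probability $1/2$ thus requires
\[
b\ge(M'+1)/4=\exp\big(\Omega(\eps^{-2}\log^2n)\big).\qedhere
\]
\end{proof}

\end{document}
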